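# Testing Linear-Extension Samplers Near-Optimally on Every Poset

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-reducible sampler of linear extensions can be tested by adding comparisons to its input poset and observing the conditioned outputs. We determine how many samples this takes, up to logarithmic factors, for each individual poset. If $\mathcal P$ has $k$ elements and $e(\mathcal P)$ linear extensions, then $\widetilde\Theta(\sqrt{\log e(\mathcal P)}/\varepsilon^2)$ samples are necessary and sufficient to distinguish a uniform sampler from one that is $\varepsilon$-far from uniform. The hidden factors are polylogarithmic in $k/\varepsilon$.

The tester runs in polynomial time, and its dependence on $\log e(\mathcal P)$ is quadratically better than what earlier methods give. The lower bound holds against adaptive testers. It rests on a variance inequality for adjacencies in a random linear extension, which we derive from the Brunn–Minkowski inequality. In contrast, samplers of perfect matchings of a complete bipartite graph can be tested with a number of samples independent of the size of the graph.

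## 1 Introduction

A sampler with exponentially many possible outputs cannot be verified efficiently from its ordinary output alone. Chakraborty and Meel [10] got around this for CNF samplers by modifying the input so that the sampler must choose between two prescribed solutions. The cost of their tester, Barbarik, does not depend on the number of solutions.

Bhattacharyya, Chakraborty, Pote, Sarkar and Sen [3] observed that this approach runs into difficulty for linear extensions. A poset that admits two prescribed extensions usually admits many others. They instead encoded an extension by one bit for each of the $n$ incomparable pairs, and estimated the distance from uniformity within $\zeta$ from $\widetilde O(n^2/\zeta^4)$ subcube conditional samples. On a poset with $k$ elements, $n^2$ can be of order $k^4$.

Their analysis treats the poset as an arbitrary set of bit strings. But comparisons are linked by transitivity, and a tester has a very rich family of posets to condition on. One might hope that some posets, such as antichains or grids, allow a tester as cheap as Barbarik. So we ask: *which posets make their samplers easy to test, and which make them hard?*

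We show that, up to logarithmic factors, only the number of linear extensions matters. Equivalently, the cost is governed by the square root of the number of elements outside a longest chain.

**Organization of the paper.** Section 2 fixes the model and Section 3 states the results. Sections 4 and 5 describe the tester and the hard samplers. Complete proofs are in the supplementary material.

## 2 Preliminaries

Logarithms are natural, and $\mathsf{d_{TV}}$ denotes total variation distance. For a function $g$ of two variables and signed measures $D,D'$, we write $g[D,D']=\sum_{x,y}g(x,y)D(x)D'(y)$.

**Posets.** Throughout, $\mathcal P$ is a poset on a $k$-element set $S$ and is not a chain. Its set of linear extensions is $\mathcal L(\mathcal P)$, their number is $e(\mathcal P)$, and $U_{\mathcal P}$ is the uniform distribution on them. The size of a longest chain is $h=h(\mathcal P)$. We have

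$$2^{k-h}\le e(\mathcal P)\le k^{k-h}.\tag{1}$$

For the first inequality, permute each of the $h$ levels of $\mathcal P$ separately. For the second, record the positions of the elements outside a longest chain.

A *refinement* of $\mathcal P$ is a poset on $S$ that contains all relations of $\mathcal P$. The $i$-th element of an extension $x$ is $x[i]$. We add a bottom element $x[0]=\hat0$ and a top element $x[k+1]=\hat1$, and put $\hat S=S\cup\{\hat0,\hat1\}$.

**Definition 1 (Self-reducible sampler).** Let a sampler have output distribution $\mu$ on $\mathcal L(\mathcal P)$ when its input is $\mathcal P$. It is *self-reducible* if, on each refinement $\mathcal Q$ with $\mu(\mathcal L(\mathcal Q))>0$, its output distribution is $\mu_{\mathcal Q}=\mu(\cdot\mid\mathcal L(\mathcal Q))$.

This is subcube conditioning in the encoding of [3].

**Definition 2 (Tester).** An *$\varepsilon$-tester* for $\mathcal P$ runs a self-reducible sampler on adaptively chosen refinements. With probability at least $2/3$, it accepts if $\mu=U_{\mathcal P}$ and rejects if $\mathsf{d_{TV}}(\mu,U_{\mathcal P})\ge\varepsilon$.

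**Balanced pairs.** For a pair $p$ of elements, let the bit $x_p$ record their order in $x$. For a poset $\mathcal Q$, put $q_p=\mathbb E_{x\sim U_{\mathcal Q}}x_p$ and $\Psi=\sum_pq_p(1-q_p)$. The pair $p$ is *$\beta$-balanced* if $\beta\le q_p\le1-\beta$.

## 3 Our Results

Put $M=\sqrt{\log e(\mathcal P)\cdot\log k}$.

**Theorem 3.** *For every $\mathcal P$ and $\varepsilon\in(0,1/2]$, the algorithm $\mathsf{OrderTester}$ is an $\varepsilon$-tester that uses $O\big(M\varepsilon^{-2}\log^3(2M/\varepsilon)\big)$ samples and runs in time $\mathrm{poly}(k,1/\varepsilon)$.*

**Theorem 4.** *There is an absolute constant $c>0$ such that, for every $\mathcal P$ and $\varepsilon\in(0,1/500]$, every $\varepsilon$-tester for $\mathcal P$ uses at least $c\sqrt{k-h(\mathcal P)}/\varepsilon^2$ samples.*

By (1), the optimal sample complexity on **every** poset is therefore

$$\widetilde\Theta\left(\frac{\sqrt{\log e(\mathcal P)}}{\varepsilon^2}\right)=\widetilde\Theta\left(\frac{\sqrt{k-h(\mathcal P)}}{\varepsilon^2}\right).$$

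Theorem 4 also applies to tolerant testers and distance estimators, since these yield testers. It shows that the obstacle noticed in [3] cannot be avoided in this model. No family of posets with $k-h\to\infty$ has a tester of bounded cost.

The lower bound comes from the following inequality, whose right side does not depend on the poset.

**Theorem 5.** *Let $z:\hat S\times\hat S\to\mathbb R$ satisfy $z(a,b)=-z(b,a)$. For every poset $\mathcal Q$ on $S$,*

$$\operatorname*{Var}_{x\sim U_{\mathcal Q}}\Big(\sum_{i=0}^{k}z(x[i],x[i+1])\Big)\le4\sum_{\{a,b\}\subseteq\hat S}z(a,b)^2 .$$

The square-root law does not follow from self-reducibility alone. The linear extensions of a $k$-element antichain and the perfect matchings of $K_{k,k}$ are the same $k!$ permutations. The former need $\Omega(\sqrt k/\varepsilon^2)$ samples, but the latter are much cheaper.

**Proposition 6.** *Uniformity of a sampler of perfect matchings of $K_{k,k}$, self-reducible under passing to subgraphs, can be tested with $O(\varepsilon^{-2}\log^2(2/\varepsilon))$ samples.*

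**Novelty in Our Contributions.**

- The best general upper bound that we can extract from the literature is $\widetilde O(\log e(\mathcal P)/\varepsilon^2)$. It comes from running the prefix tester of Adar, Fischer and Levi [1] along a Kahn–Saks sorting tree [16]. Theorem 3 takes the square root of the dependence on $\log e(\mathcal P)$.
- Earlier lower bounds apply to special posets, on which conditioning is easy to describe. Theorem 4 applies to every poset and controls all of its refinements at once.

### Related Works

Conditional sampling was introduced in [8, 9], and the systematic study of subcube conditioning began with [2]. Price, Tian, Xun and Zhu [19] recently improved distance estimation on $\{0,1\}^n$ to $\widetilde O(n^2/\zeta^2)$ samples.

Two special cases of our problem were understood. If the incomparable pairs of $\mathcal P$ can be ordered independently, then $\mathcal L(\mathcal P)$ is a full cube, and the complexity is $\widetilde\Theta(\sqrt n/\varepsilon^2)$ by [6, 7].

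If $\mathcal P$ is a chain together with one isolated element, its refinements are intervals of positions. At constant $\varepsilon$, the complexity then lies between $\Omega(\log k/\log\log k)$ [8] and $\log k\cdot\mathrm{poly}(\log\log k)$ [1]. Here $e(\mathcal P)=k$, so the factor $\sqrt{\log k}$ in $M$ cannot be dropped.

Kahn and Linial [15] applied Brunn–Minkowski to order polytopes to find balanced pairs. Chan and Pak [11] proved covariance inequalities for other statistics of linear extensions.

Our tester borrows several ideas. Revealing a random undecided comparison resembles query by committee [20]. Charging correlations to a decreasing potential is the idea of the pinning lemma [18]. We also use a Hellinger chain rule in the style of Jayram [14], and Levin's work-balancing method [17]. Lemma 9, on the number of balanced pairs, is an auxiliary fact in the line of [16]. We prove it in full but claim no novelty for it.

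## 4 Tester for Linear-Extension Samplers

Let $\beta$ be the absolute constant of Lemma 9.

**The comparison tree.** A node $\omega$ is a sequence of comparisons with their outcomes, and the root is the empty sequence. The node determines a refinement $\mathcal P_\omega$, with associated objects $\mathcal L_\omega$, $U_\omega$, $\mu_\omega$, $q^\omega$ and $\Psi_\omega$. If $\mu(\mathcal L_\omega)=0$, we set $\mu_\omega=U_\omega$. The tester never queries such a node.

A node is a leaf if $\mathcal P_\omega$ is a chain. At every other node, fix a set $B_\omega$ of $\beta$-balanced pairs that includes all the $2\beta$-balanced pairs. The children of $\omega$ append one pair of $B_\omega$ in either order.

The *walk driven by $x$* repeatedly picks a uniformly random pair of the current set $B_\omega$ and orders it as $x$ does. If $x\sim\mu$, then given that the walk reaches $\omega$, the law of $x$ is $\mu_\omega$.

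**Phases.** For a non-leaf $\tau$ and $x,y\in\mathcal L_\tau$, define

$$R_\tau(x,y)=\frac1{|B_\tau|}\sum_{p\in B_\tau}\frac{\mathbf 1[x_p=y_p]}{U_\tau\{x':x'_p=x_p\}}\le\frac1\beta .$$

Let $\omega$ be a descendant of $\rho$, and let $x,y\in\mathcal L_\omega$. In the products below, $\tau$ runs over the path from $\rho$ to the parent of $\omega$. Define

$$\pi_{\rho,\omega}=\prod_\tau\frac1{|B_\tau|},\qquad W_{\rho,\omega}(x,y)=\prod_\tau R_\tau(x,y),$$

$$g_{\rho,\omega}=\min\{1,1/W_{\rho,\omega}\},\qquad c_{\rho,\omega}=g_{\rho,\omega}[U_\omega,U_\omega].$$

Here $W_{\rho,\omega}(x,y)>0$, because $x$ and $y$ agree on the pair chosen at each step.

A *phase* that starts at $\rho$ ends when the walk reaches a leaf, completes $\ell=\lceil\sqrt{\log e(\mathcal P)/\log k}\rceil$ steps, or meets an *alarm*, whichever comes first. An alarm must be placed at $\omega$ if $1-c_{\rho,\omega}>\beta^2/2$, and must not be placed if $1-c_{\rho,\omega}<\beta^2/4$. Between these thresholds, either fixed choice is allowed.

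The first phase starts at the root $\rho_0$, and each later phase starts where the previous one ends. This gives *checkpoints* $\rho_0,\rho_1,\dots$, a sequence that stays constant once it reaches a leaf.

**Local statistics.** For a non-leaf checkpoint $\rho$, let $\Omega_\rho$ be the set of possible ends of its phase, and put

$$\kappa_\rho(x,y)=\sum_{\omega\in\Omega_\rho:\ x,y\in\mathcal L_\omega}\frac{\pi_{\rho,\omega}}{U_\rho(\mathcal L_\omega)}\,g_{\rho,\omega}(x,y).\tag{2}$$

For $\omega\in\Omega_\rho$, write $g_\omega=g_{\rho,\omega}$. Set $g=0$ at the root and $\kappa=0$ at the leaves. For every checkpoint $\omega$, define

$$\Gamma_\omega(D,D')=\max\big\{|\kappa_\omega[D,D']|,\ |g_\omega[D,D']|,\ g_\omega[U_\omega,D]^2\big\}.$$

The *discrepancy* at $\omega$ is $\Delta(\omega)=\Gamma_\omega(D_\omega,D_\omega)$, where $D_\omega=\mu_\omega-U_\omega$.

In the algorithms, $C$ is a sufficiently large absolute constant and $c_1=1/120$.

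> **Algorithm 1: $\mathsf{OrderTester}(\mathcal P,\varepsilon)$**
> 1. Set $N=\lceil CM\log(2/\varepsilon)\rceil$ and $\theta=\varepsilon^2/(CN)$.
> 2. For each $\eta\in\{1,\frac12,\frac14,\dots\}$ with $\eta\ge\theta/4$, repeat lines 3–5 a total of $\lceil12\eta/\theta\rceil$ times.
> 3. Draw $x$ from the sampler on input $\mathcal P$, and draw $j$ uniformly from $\{0,\dots,N\}$.
> 4. Run the walk driven by $x$ up to the checkpoint $\rho_j$.
> 5. If $\mathsf{Check}(\rho_j,\eta,\theta/1000)$ rejects, return REJECT.
> 6. Return ACCEPT.

> **Algorithm 2: $\mathsf{Check}(\omega,\eta,\delta)$**
> 1. Set $m=\lceil C/\eta\rceil$. Repeat lines 2–3 for $\lceil C\log(1/\delta)\rceil$ rounds.
> 2. Draw two batches of $m$ samples on input $\mathcal P_\omega$, with empirical distributions $\hat\mu_1,\hat\mu_2$.
> 3. Flag the round if $\Gamma_\omega(\hat\mu_1-U_\omega,\hat\mu_2-U_\omega)\ge\eta/6$.
> 4. Reject if more than a $c_1^2/2$ fraction of the rounds are flagged. Otherwise accept.

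### High-level Technical Overview

A chain-rule tester pays for each of the roughly $\log e(\mathcal P)$ comparisons that identify an extension. Ours pays once per phase.

A phase continues while two uniform extensions that share its outcomes still resemble two independent extensions drawn at its start. The number $c_{\rho,\omega}$ measures this resemblance. As long as it is bounded away from zero, any bias in the joint outcome of the phase shows up in a bounded two-sample statistic at one of its ends (Lemma 13). A whole phase then costs about as much to test as a single bit.

The resemblance is lost only when the revealed comparisons say a lot about the unrevealed ones. This lowers the potential $\log(1+\Psi)$, which starts at no more than $2\log k$. So there are $O(\ell\log k)$ alarms in expectation, and $O(\log e(\mathcal P)/\ell)$ phases of full length. Our choice of $\ell$ gives $O(M)$ phases (Lemma 12).

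## 5 From the Variance Inequality to the Lower Bound

We map each extension $x$ to a unit vector $u(x)$ that records the two neighbours of each of $d\ge k-h$ selected elements. Under $U_{\mathcal P}$, this vector has constant total variance. By Theorem 5, its variance in any one direction is $O(1/d)$ under *every* refinement.

The hard sampler has distribution

$$\mu(x)\propto1+\gamma\cos\big(\phi+\langle Z,u(x)\rangle\big),\tag{3}$$

where $\gamma=\Theta(\varepsilon)$, $Z$ is a standard Gaussian vector, and $\phi$ is an independent uniform angle. The large total variance makes $\mu$ far from uniform with constant probability.

After $t$ queries, a tester has learned $O(\gamma^2t)$ nats about $(\phi,Z)$. A transportation inequality then shows that its next query yields only $O(\gamma^2(1+\gamma^2t)/d)$ nats of evidence against uniformity, whichever refinement it chooses. Summing over $t$ gives Theorem 4.

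## 6 Conclusion

Up to logarithmic factors, the cost of testing a self-reducible linear-extension sampler can be read from the size and height of the poset.

**Limitations of our work.** The tester is not tolerant, so it does not replace the distance estimator of [3]. We do not determine the cost of distance estimation on each poset, or the exact logarithmic factors for testing. The lower bound concerns refinements on the same ground set and does not address inputs with auxiliary elements. The constants are large, and we have not implemented the tester.

---

# SUPPLEMENTARY MATERIAL

## A Useful Facts on Posets and Probability

Besides textbook inequalities, we use the following published results.

**Fact 7.**

(i) (Stanley [21].) The position of a fixed element in a uniform linear extension has a log-concave mass function, supported on an interval. Consequently, its upper and lower tail sequences are log-concave.

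(ii) (Edelman–Hibi–Stanley [13], also Stachowiak; see [12, Theorem 3.7].) If $a,b$ are incomparable in $\mathcal Q$, then $e(\mathcal Q-a)+e(\mathcal Q-b)\le e(\mathcal Q)$.

(iii) (Talagrand [22].) A random vector $Z$ with law $\nu$ can be coupled with a standard Gaussian vector $Z'$ so that $\mathbb E\|Z-Z'\|^2\le2\,\mathrm{KL}(\nu\,\|\,N(0,I))$.

(iv) (Bubley–Dyer [4].) One can sample within variation distance $\delta$ of $U_{\mathcal Q}$ in time $\mathrm{poly}(k,\log(1/\delta))$.

Call $a\in S$ *stuck* in an extension if it is comparable to both of its neighbours, counting $\hat0$ and $\hat1$. Call $a$ *mobile* in $\mathcal Q$ if it is stuck with probability at most $1/2$ under $U_{\mathcal Q}$.

**Claim 8.** *Every incomparable pair contains a mobile element, so at least $k-h(\mathcal Q)$ elements are mobile. A mobile element occupies each position with probability at most $3/4$.*

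*Proof.* Given the order of the other elements, the position of $a$ is uniform on an interval, and $a$ is stuck exactly when this interval is a single point. So $a$ is stuck in at most $e(\mathcal Q-a)$ extensions. Fact 7(ii) now shows that the non-mobile elements form a chain. A given position has probability at most $\Pr[\text{stuck}]+\frac12\Pr[\text{not stuck}]$, which is at most $3/4$ for a mobile element. ∎

**Lemma 9.** *There is an absolute $\beta\in(0,1/4]$ such that every poset that is not a chain has at least $(1+\Psi)/2$ pairs that are $2\beta$-balanced.*

*Proof.* Let $r_a,r'_a$ be the positions of $a$ in two independent uniform extensions. Let $s_a=\mathbb E|r_a-r'_a|$, and let $m_a$ be an integer median of $r_a$. At least $|r_a-r'_a|$ pairs containing $a$ are ordered differently by the two extensions. Hence $\sum_as_a\le4\Psi$.

We have $\mathbb E|r_a-m_a|\le s_a$. So for a positive integer $w\ge4s_a$, Markov's inequality gives $\Pr[|r_a-m_a|\ge w]\le1/4$. Both tails at $m_a$ are at least $1/2$, so Fact 7(i) gives

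$$\Pr[r_a\ge m_a+jw]\le2^{-j},\qquad\Pr[r_a\le m_a-jw]\le2^{-j}\qquad(j=0,1,\dots).\tag{4}$$

Assign each incomparable pair to its member with the larger value of $s$, breaking ties arbitrarily. Fix an element $a$ that receives a pair. Claim 8 gives $s_a\ge1/4$, so $w=\lceil4s_a\rceil$ satisfies $w\le8s_a$. This $w$ is admissible in (4) for $a$ and for all of its assigned partners.

Say that a partner $b$ has *level* $j$ if $2jw\le|m_b-m_a|<2(j+1)w$. With probability at least $3/4$, such a partner occupies one of the fewer than $(4j+6)w$ positions at distance less than $(2j+3)w$ from $m_a$. Positions are distinct, so there are at most $8(j+1)w$ partners of level $j$. For each of them, (4) shows that the less likely order of $a,b$ has probability at most $2^{1-j}$.

The pairs assigned to $a$ that are not $2\beta$-balanced therefore contribute at most

$$64s_a\sum_{j\ge0}(j+1)\min\{2\beta,2^{1-j}\}\le s_a/8$$

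to $\Psi$, once $\beta$ is small enough. Their total over all $a$ is at most $\Psi/2$. Each remaining pair contributes at most $1/4$, so there are at least $2\Psi>0$ balanced pairs. Their number is thus at least $\max\{1,2\Psi\}\ge(1+\Psi)/2$. ∎

Write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$.

**Lemma 10 (Chain rule).** *Let $P,Q$ be laws of a sequence of $N$ finitely valued variables. Let $H_j^2$ be the value of $H^2$ between their conditional laws for term $j+1$, given the first $j$ terms. Then $\mathsf{d_{TV}}(P,Q)^2\le4\sum_{j<N}\mathbb E_PH_j^2$.*

*Proof.* Work under $P$. Let $Y_j=\sqrt{Q/P}$, evaluated on the first $j$ terms, and write $Y_{j+1}=Y_j\xi$. Given the past, $\mathbb E\xi=1-H_j^2/2$ and $\mathbb E\xi^2\le1$.

If $Y_j\le1$, this gives $\mathbb E(1-Y_j\xi)^2\le(1-Y_j)^2+H_j^2$. If $Y_j>1$, it gives $\mathbb E(1-Y_j\xi)_+^2\le\mathbb E(1-\xi)^2\le H_j^2$. Hence $\mathbb E(1-Y_N)_+^2\le\sum_j\mathbb EH_j^2$. Finally, $\mathsf{d_{TV}}(P,Q)=\mathbb E(1-Y_N^2)_+\le2\,\mathbb E(1-Y_N)_+$, and Cauchy–Schwarz completes the proof. ∎

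## B Analysis of OrderTester

### Structure of a Phase

Fix a non-leaf checkpoint $\rho$ and $x,y\in\mathcal L_\rho$. The *pair walk* starts at $\rho$. At a node $\tau$, it picks $p\in B_\tau$ with probability proportional to the $p$-th summand of $R_\tau(x,y)$, and orders $p$ as both $x$ and $y$ do. It dies if $R_\tau(x,y)=0$, and it stops on reaching $\Omega_\rho$.

The summand below is the probability that the pair walk stops at $\omega$. Therefore

$$\sum_{\omega\in\Omega_\rho:\ x,y\in\mathcal L_\omega}\frac{\pi_{\rho,\omega}}{U_\rho(\mathcal L_\omega)\,W_{\rho,\omega}(x,y)}\le1.\tag{5}$$

By (2), $\kappa_\rho(x,y)$ is the expectation of $\min\{1,W_{\rho,\omega}(x,y)\}$ over the pair walk, with death counted as zero. So $\kappa$ and $g$ both take values in $[0,1]$, and $0\le\Delta\le2$.

**Claim 11.** *Every $\omega\in\Omega_\rho$ satisfies $c_{\rho,\omega}\ge\beta/2$.*

*Proof.* The phase did not end at the parent $\tau$ of $\omega$, so $1-c_{\rho,\tau}\le\beta^2/2$. (If $\tau=\rho$, then $c_{\rho,\tau}=1$.) Since $U_\tau(\mathcal L_\omega)\ge\beta$, the mean of the nonnegative function $1-g_{\rho,\tau}$ under $U_\omega\otimes U_\omega$ is at most $1/2$. Finally, $R_\tau\le1/\beta$ gives $g_{\rho,\omega}\ge\beta g_{\rho,\tau}$. ∎

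**Lemma 12 (Few phases).** *From any checkpoint, the walk driven by a uniform extension reaches a leaf after $O(M)$ phases in expectation.*

*Proof.* Consider one phase from $\rho$, with random end $\omega$. Given $\omega$, draw $x,y$ independently from $U_\omega$, and put $W=W_{\rho,\omega}(x,y)$. The triple $(\omega,x,y)$ has probability $U_\rho(x)U_\rho(y)\pi_{\rho,\omega}/U_\rho(\mathcal L_\omega)$. So (5) gives $\mathbb E[1/W]\le1$.

Apply the inequality $-\log t\ge1-t+\frac12(1-t)_+^2$ with $t=1/W$, and then Jensen's inequality. This gives

$$\mathbb E\log W\ge\tfrac12\,\mathbb E(1-c_{\rho,\omega})^2\ge\frac{\beta^4}{32}\Pr[\text{alarm}].\tag{6}$$

For an upper bound, use $\log W\le\sum_\tau(R_\tau-1)$ and the identity

$$R_\tau(x,y)-1=\frac1{|B_\tau|}\sum_{p\in B_\tau}\frac{(x_p-q^\tau_p)(y_p-q^\tau_p)}{q^\tau_p(1-q^\tau_p)}.$$

Each denominator is at least $\beta/2$, and $|B_\tau|\ge(1+\Psi_\tau)/2$ by Lemma 9. Let $\tau_s$ be the node after $s$ steps, with $\tau_s=\omega$ once the phase has ended. Averaging over $x,y$ gives

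$$\mathbb E\log W\le\frac4\beta\sum_{s<\ell}\mathbb E\,\frac{\|q^\omega-q^{\tau_s}\|^2}{1+\Psi_{\tau_s}}.$$

The vectors $q^{\tau_s}$ form a martingale, and $\Psi=\sum_pq_p-\|q\|^2$. Hence

$$\mathbb E\big[\|q^\omega-q^{\tau_s}\|^2\mid\tau_s\big]=\mathbb E[\Psi_{\tau_s}-\Psi_\omega\mid\tau_s].$$

Put $\Phi=\log(1+\Psi)$. This is a concave function of $q$, so it is a supermartingale along the walk. Also $(\Psi_\tau-\Psi_\omega)/(1+\Psi_\tau)\le\Phi_\tau-\Phi_\omega$. Therefore

$$\mathbb E\log W\le\frac4\beta\sum_{s<\ell}\mathbb E[\Phi_{\tau_s}-\Phi_\omega]\le\frac{4\ell}\beta\big(\Phi_\rho-\mathbb E\Phi_\omega\big).\tag{7}$$

Combine (6) and (7), and sum over successive phases. Since $0\le\Phi\le2\log k$, the expected number of alarms is $O(\ell\log k)$.

Each step multiplies the number of extensions by at most $1-\beta$. So there are at most $\beta^{-1}\log e(\mathcal P)$ steps, and at most $\beta^{-1}\log e(\mathcal P)/\ell$ phases of length $\ell$. Only one phase ends at a leaf.

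If $e(\mathcal P)\ge k$, these counts total $O(M)$. If $e(\mathcal P)<k$, the number of steps is already $O(M)$. ∎

For $\omega\in\Omega_\rho$, let

$$P_U(\omega)=\pi_{\rho,\omega}U_\rho(\mathcal L_\omega),\qquad P_\mu(\omega)=\pi_{\rho,\omega}\mu_\rho(\mathcal L_\omega).$$

These are the laws of the end of the phase when the walk is driven by $U_\rho$ and by $\mu_\rho$.

**Lemma 13 (Bias is visible at the ends of a phase).**

$$H^2(P_\mu,P_U)\le3840\,\beta^{-3}\big(\Delta(\rho)+\mathbb E_{\omega\sim P_\mu}\Delta(\omega)\big).$$

*Proof.* For $\omega\in\Omega_\rho$, put $\Lambda=P_\mu(\omega)/P_U(\omega)$ and

$$E_\omega=\Lambda\mu_\omega-U_\omega=(\Lambda-1)U_\omega+\Lambda D_\omega,\qquad T_\omega=g_\omega[E_\omega,E_\omega].$$

The restriction of $D_\rho$ to $\mathcal L_\omega$ is $U_\rho(\mathcal L_\omega)E_\omega$. So (2) gives the exact identity

$$\kappa_\rho[D_\rho,D_\rho]=\sum_{\omega\in\Omega_\rho}P_U(\omega)\,T_\omega.\tag{8}$$

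Write $\Delta=\Delta(\omega)$. Expand $T_\omega$ using the symmetry of $g_\omega$, and apply Claim 11 and the AM–GM inequality:

$$T_\omega\ge\frac\beta2(\Lambda-1)^2-2|\Lambda-1|\Lambda\sqrt\Delta-\Lambda^2\Delta\ \ge\ \frac\beta4(\Lambda-1)^2-\frac5\beta\Lambda^2\Delta.\tag{9}$$

We claim that

$$T_\omega\ge\frac\beta8(\sqrt\Lambda-1)^2-\frac{480}{\beta^2}\Lambda\Delta.\tag{10}$$

Note that $(\sqrt\Lambda-1)^2\le(\Lambda-1)^2$ always holds.

**Case 1.** If $\Lambda\le2$, then $\Lambda^2\le2\Lambda$, and (9) implies (10).

**Case 2.** If $\Lambda>2$ and $\Delta\le\beta^2/160$, then $\Lambda^2\le4(\Lambda-1)^2$. So (9) gives $T_\omega\ge\frac\beta8(\Lambda-1)^2$.

**Case 3.** If $\Lambda>2$ and $\Delta>\beta^2/160$, the right side of (10) is at most $\Lambda-3\Lambda=-2\Lambda$. Since $0\le g_\omega\le1$, we have $T_\omega\ge-2\Lambda\,g_\omega[\mu_\omega,U_\omega]\ge-2\Lambda$.

Multiplying (10) by $P_U(\omega)$, summing, and using (8) proves the lemma. ∎

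### Correctness of Check

**Lemma 14.** *Let $\eta\le1$ and $\delta\le1/2$. With probability at least $1-\delta$, $\mathsf{Check}(\omega,\eta,\delta)$ accepts if $\mu_\omega=U_\omega$ and rejects if $\Delta(\omega)\ge\eta$. This remains true if $\Gamma_\omega$ is evaluated with additive error $\eta/24$.*

*Proof.* Put $D_i=\hat\mu_i-U_\omega$, and let $f$ be either $g_\omega$ or $\kappa_\omega$.

Suppose $\mu_\omega=U_\omega$. Then $f[D_1,D_2]$ is an average of $m^2$ uncorrelated, mean-zero terms in $[-2,2]$. So $\mathbb E|f[D_1,D_2]|\le2/m$. Also $\mathbb E\,g_\omega[U_\omega,D_1]^2\le1/m$. Thus $\Gamma_\omega(D_1,D_2)\ge\eta/8$ has probability at most $40/(m\eta)\le c_1^2/4$.

For the other direction, let $Y$ be an average of $m$ i.i.d. variables in $[-2,2]$. Suppose $Y$ has mean $a$ and variance $v$, with $|a|\ge1/m$. Then

$$\mathbb E(Y-a)^4\le3v^2+16v/m^2\le3v^2+16va^2 .$$

Hence $\mathbb EY^4\le8(a^4+3v^2+16va^2)\le64(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives

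$$\Pr[|Y|\ge|a|/2]\ge\tfrac9{16}\cdot\tfrac1{64}\ge c_1.\tag{11}$$

If $|f[D_\omega,D_\omega]|\ge\eta$, apply (11) first to $f[D_\omega,D_2]$ and then, given $D_2$, to $f[D_1,D_2]$. If $g_\omega[U_\omega,D_\omega]^2\ge\eta$, apply (11) to $g_\omega[U_\omega,D_1]$. In either case, $\Gamma_\omega(D_1,D_2)\ge\eta/4$ with probability at least $c_1^2$. Hoeffding's inequality over the rounds finishes the proof. ∎

### Proof of Theorem 3

**Completeness.** The tester makes at most $32/\theta$ calls to $\mathsf{Check}$. If $\mu=U_{\mathcal P}$, each rejects with probability at most $\theta/1000$. So the tester accepts with probability at least $0.96$.

**Soundness.** Suppose $\mathsf{d_{TV}}(\mu,U_{\mathcal P})\ge\varepsilon$. A leaf determines $x$, and the law of the leaf given $x$ does not depend on the sampler. Hence

$$\sum_{\text{leaves }\omega}\big(\Pr\nolimits_U[\omega]-\Pr\nolimits_\mu[\omega]\big)_+\ge\varepsilon .$$

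By Lemma 12 and Markov's inequality, from any checkpoint the uniform walk finishes within $O(M)$ further phases with probability at least $1/2$. So it needs more than $N$ phases with probability at most $\varepsilon/2$. Discarding those leaves from the sum shows that the two laws of $\rho_N$ are at distance at least $\varepsilon/2$.

Lemmas 10 and 13 now give

$$\varepsilon^2/4\le8\cdot3840\,\beta^{-3}\sum_{j=0}^N\mathbb E_\mu\Delta(\rho_j).$$

For large $C$, the checkpoint chosen in lines 3–4 therefore satisfies $\mathbb E\Delta\ge\theta$. Since $\Delta\le2$, we have $\Delta\le\theta/2+2\sum_\eta\eta\,\mathbf 1[\Delta\ge\eta]$, where $\eta$ ranges over the values in line 2. Thus $\sum_\eta\eta\Pr[\Delta\ge\eta]\ge\theta/4$.

The probability that no call to $\mathsf{Check}$ has $\Delta\ge\eta$ is then at most $\exp(-3)$. By Lemma 14, the tester rejects with probability at least $0.9$.

**Sample complexity.** Each of the $O(\log(1/\theta))$ values of $\eta$ costs $O(\theta^{-1}\log(1/\theta))$ samples. Since $1/\theta=O(M\varepsilon^{-2}\log(2/\varepsilon))$, the stated bound follows.

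**Running time.** By Fact 7(iv), each $q_p^\omega$ can be estimated in polynomial time, to inverse-polynomial accuracy and with exponentially small failure probability. This uses no calls to the sampler under test, and it gives an admissible set $B_\omega$.

For $p\in B_\omega$, both orders have probability at least $\beta$, and paths have at most $\binom k2$ steps. So $W$ and the transition probabilities of the pair walk can be computed to inverse-polynomial relative error. Monte Carlo simulation then gives $g$, $\kappa$, $c_{\rho,\omega}$ and $\Gamma_\omega$ to any inverse-polynomial additive error. The alarm rule and Lemma 14 allow such errors.

The tester makes each choice of $B_\omega$ and each alarm decision once, with fresh coins, and stores it. This is equivalent to making all the choices in advance. There are only $\exp(\mathrm{poly}(k))$ nodes, so a union bound makes all choices and estimates valid with probability at least $0.99$. ∎

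## C Analysis of the Lower Bound

### Proof of Theorem 5

**Claim 15.** *Give each pair $a\prec b$ of $\mathcal Q$, with $\hat0$ and $\hat1$ adjoined, a weight $z_{ab}\ge0$. Let $F(x)$ be the total weight of those pairs that are adjacent in $x$. Then $\operatorname{Var}_{U_{\mathcal Q}}F\le\sum z_{ab}^2$.*

*Proof.* With the convention $\xi_{\hat0}=0$ and $\xi_{\hat1}=1$, define

$$O_t=\{\xi\in\mathbb R^S:\ \xi_b-\xi_a\ge tz_{ab}\text{ for all }a\prec b\},\qquad V(t)=\frac{\operatorname{vol}O_t}{\operatorname{vol}O_0}.$$

The constraints are linear in $(\xi,t)$. By Brunn–Minkowski, $V^{1/k}$ is concave for small $t\ge0$.

A uniform point of the order polytope $O_0$ consists of a uniform extension $x$ and an independent vector of $k+1$ consecutive gaps, uniform on the simplex. Fix $x$ and let $t$ be small.

- The constraints of the adjacent pairs all hold with probability $(1-tF(x))^k$.
- If $a,b$ are $j$ positions apart, where $2\le j\le k$, then $\xi_b-\xi_a$ is distributed as the $j$-th smallest of $k$ independent uniform variables. Their constraint fails with probability at most $\binom kj(tz_{ab})^j$.
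- The constraint of $(\hat0,\hat1)$ always holds.

Hence, as $t\downarrow0$,

$$\mathbb E(1-tF)^k-\binom k2t^2\sum z_{ab}^2-O(t^3)\le V(t)\le\mathbb E(1-tF)^k .$$

In particular, $V^{1/k}$ has right derivative $-\mathbb EF$ at zero. Concavity gives $V(t)\le(1-t\,\mathbb EF)^k$. Compare this with the lower bound on $V(t)$. The constant and linear terms agree, and the quadratic terms give $\mathbb EF^2-\sum z_{ab}^2\le(\mathbb EF)^2$. ∎

Now split the sum in Theorem 5 as $F_+-F_-+F_0+F_1$. The terms $F_\pm$ collect the adjacent comparable pairs $a\prec b$, weighted by the positive and negative parts of $z(a,b)$. The terms $F_0,F_1$ collect the adjacent incomparable pairs with $i$ even and odd, respectively.

By Claim 15, $\operatorname{Var}F_++\operatorname{Var}F_-$ is at most the sum of $z(a,b)^2$ over comparable pairs.

Swapping $x[i]$ and $x[i+1]$ whenever they are incomparable is an involution of $\mathcal L(\mathcal Q)$. It negates the $i$-th incomparable term and fixes the other terms of the same parity. Distinct terms of the same parity are therefore orthogonal, and

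$$\mathbb EF_0^2+\mathbb EF_1^2=\sum_{\{a,b\}\text{ incomparable}}z(a,b)^2\Pr[a,b\text{ adjacent}].$$

The variance of a sum of four variables is at most four times the sum of their variances. This proves Theorem 5. ∎

### The Hard Samplers

Let $A$ be the set of mobile elements of $\mathcal P$, and let $d=|A|$. By Claim 8, $d\ge k-h(\mathcal P)\ge1$. Put $\lambda=4/d$. Define $u(x)\in\mathbb R^{A\times\hat S}$ by

$$u(x)_{ab}=\frac{\mathbf 1[b\text{ directly follows }a]-\mathbf 1[b\text{ directly precedes }a]}{\sqrt{2d}}.$$

Every element has two neighbours, so $\|u(x)\|=1$.

**Claim 16.** *(i) For every refinement $\mathcal Q$ and every vector $w$, $\operatorname{Var}_{U_{\mathcal Q}}\langle w,u\rangle\le\lambda\|w\|^2$. (ii) $\|\mathbb E_{U_{\mathcal P}}u\|^2\le3/4$.*

*Proof.* (i) Extend $w$ by zeros to $\hat S\times\hat S$. Apply Theorem 5 with $z(a,b)=(w_{ab}-w_{ba})/\sqrt{2d}$, for which $\sum_{\{a,b\}}z(a,b)^2\le\|w\|^2/d$.

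(ii) If $a,b$ are incomparable, swapping them when adjacent shows that $\mathbb Eu_{ab}=0$. If they are comparable, then $(\mathbb Eu_{ab})^2\le\Pr[a,b\text{ adjacent}]/(2d)$. A mobile element has at most $3/2$ comparable neighbours in expectation. Summing over $a\in A$ gives $3/4$. ∎

Set $\gamma=240\varepsilon\le1/2$. Let $\Pi$ be the joint law of $(\phi,Z)$ in (3), and write $G(x)=\cos(\phi+\langle Z,u(x)\rangle)$. On input $\mathcal Q$, the hard sampler outputs $x$ with probability

$$\mu_{\mathcal Q}(x)=U_{\mathcal Q}(x)\,\frac{1+\gamma G(x)}{J_{\mathcal Q}},\qquad J_{\mathcal Q}=1+\gamma\,\mathbb E_{U_{\mathcal Q}}G\in[\tfrac12,\tfrac32].$$

This sampler is self-reducible.

**Lemma 17.** *With probability at least $1/40$ over $(\phi,Z)\sim\Pi$, we have $\mathsf{d_{TV}}(\mu,U_{\mathcal P})\ge\varepsilon$.*

*Proof.* Draw $x,y$ independently from $U_{\mathcal P}$, and put $s=\|u(x)-u(y)\|^2/2\in[0,2]$. Claim 16(ii) gives $\mathbb Es\ge1/4$. For fixed $x,y$,

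$$\mathbb E_\Pi(G(x)-G(y))^2=1-\exp(-s)\ge0.4\,s .$$

Hence $\mathbb E_\Pi\operatorname{Var}_{U_{\mathcal P}}G\ge1/20$. This variance is at most 1, so it is at least $1/40$ with probability at least $1/40$. On that event,

$$\mathsf{d_{TV}}(\mu,U_{\mathcal P})=\frac{\gamma\,\mathbb E|G-\mathbb EG|}{2J_{\mathcal P}}\ge\frac\gamma6\operatorname{Var}G\ge\varepsilon .\qquad∎$$

### The Evidence in One Query

**Lemma 18.** *Let $\Pi'$ be any law of $(\phi,Z)$, and put $K=\mathrm{KL}(\Pi'\|\Pi)$. For every refinement $\mathcal Q$,*

$$\chi^2\big(\mathbb E_{\Pi'}\mu_{\mathcal Q}\,\big\|\,U_{\mathcal Q}\big)\le4\gamma^2\lambda\,(12K+22).$$

*Proof.* We first absorb the normalizing factor. Put $s=\mathbb E_{\Pi'}[1/J_{\mathcal Q}]\in[2/3,2]$, and define a probability measure $\nu$ by $d\nu=d\Pi'/(sJ_{\mathcal Q})$. The density of $\mathbb E_{\Pi'}\mu_{\mathcal Q}$ with respect to $U_{\mathcal Q}$ is $s(1+\gamma f)$, where $f(x)=\mathbb E_\nu G(x)$. So it suffices to show that $\operatorname{Var}_{U_{\mathcal Q}}f\le\lambda(12K+22)$.

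Let $r=d\Pi'/d\Pi$. Then $d\nu/d\Pi\le3r$, and $r\log r\ge-0.4$ pointwise. Hence

$$\mathrm{KL}(\nu\|\Pi)\le\mathbb E_\Pi[3r\log_+(3r)]\le3(\log3+K+0.4)\le3K+5 .$$

Next we remove the mean of $u$. Put $\bar u=\mathbb E_{U_{\mathcal Q}}u$, $v(x)=u(x)-\bar u$, and $\phi'=\phi+\langle Z,\bar u\rangle\bmod2\pi$. Then $f(x)=\mathbb E_\nu\cos(\phi'+\langle Z,v(x)\rangle)$.

Under $\Pi$, the angle $\phi'$ is uniform and independent of $Z$. By the chain rule for relative entropy, the conditional law of $Z$ given $\phi'$ under $\nu$ has average divergence at most $3K+5$ from $N(0,I)$. Apply Fact 7(iii) conditionally on $\phi'$. This gives a standard Gaussian $Z'$, independent of $\phi'$, with $\mathbb E\|Z-Z'\|^2\le6K+10$.

Define

$$f_0(x)=\mathbb E\cos(\phi'+\langle Z',v(x)\rangle)=\mathbb E[\cos\phi']\,\exp(-\|v(x)\|^2/2).$$

The cosine is 1-Lipschitz, so Jensen's inequality and Claim 16(i) give

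$$\mathbb E_{x\sim U_{\mathcal Q}}(f-f_0)^2\le\mathbb E_{Z,Z'}\,\mathbb E_x\langle Z-Z',v(x)\rangle^2\le\lambda(6K+10).$$

Since $\|u(x)\|=1$, the quantity $\|v(x)\|^2/2$ equals a constant minus $\langle\bar u,u(x)\rangle$. The function $t\mapsto\exp(-t)$ is 1-Lipschitz for $t\ge0$. So Claim 16(i) gives $\operatorname{Var}f_0\le\lambda\|\bar u\|^2\le\lambda$. Altogether,

$$\operatorname{Var}f\le2\lambda(6K+10)+2\lambda=\lambda(12K+22).\qquad∎$$

### Proof of Theorem 4

Repeat a given tester a constant number of times to reduce its error to $1/200$. Let $T$ be the resulting number of queries. Include the tester's coins at the start of its transcript.

Let $P_0$ be the law of the transcript for the uniform sampler, and $P_1$ its law for a hard sampler drawn from $\Pi$. By Lemma 17,

$$\mathsf{d_{TV}}(P_1,P_0)\ge\frac1{40}\cdot\frac{199}{200}-\frac1{200}>\frac1{60}.$$

Pinsker's inequality gives $\mathrm{KL}(P_1\|P_0)\ge1/1800$.

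Let $\Pi_t$ be the posterior law of $(\phi,Z)$ after $t$ queries. Then $\mathbb E_{P_1}\mathrm{KL}(\Pi_t\|\Pi)$ is the mutual information between $(\phi,Z)$ and the transcript so far. This is at most the average over $\Pi$ of the divergence of that partial transcript from its law under the uniform sampler. For every $(\phi,Z)$ and $\mathcal Q$, we have $\mathrm{KL}(\mu_{\mathcal Q}\|U_{\mathcal Q})\le\chi^2(\mu_{\mathcal Q}\|U_{\mathcal Q})\le4\gamma^2$. Therefore

$$\mathbb E_{P_1}\mathrm{KL}(\Pi_t\|\Pi)\le4\gamma^2t .$$

Under $P_1$, the answer to the next query $\mathcal Q$ has conditional law $\mathbb E_{\Pi_t}\mu_{\mathcal Q}$. The chain rule and Lemma 18 now give

$$\frac1{1800}\le\sum_{t<T}4\gamma^2\lambda\,(48\gamma^2t+22)\le\frac4d\Big(96(\gamma^2T)^2+88\,\gamma^2T\Big).$$

Hence $\gamma^2T=\Omega(\sqrt d)$, that is, $T=\Omega\big(\sqrt{k-h(\mathcal P)}/\varepsilon^2\big)$. ∎

## D Proof of Proposition 6

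For $k\le2$ there are at most two matchings and the claim is immediate. Assume $k\ge3$, and identify perfect matchings with permutations.

Given $x$, let $y=x\circ\sigma$, where $\sigma$ is a uniform $k$-cycle or a uniform $(k-1)$-cycle, each with probability $1/2$. The union of the matchings $x$ and $y$ is one even cycle together with at most one isolated edge. Its only perfect matchings are $x$ and $y$. Running the sampler on this subgraph therefore gives pair conditioning in the sense of [8], with bias

$$b(x,y)=\frac{\mu(x)-\mu(y)}{\mu(x)+\mu(y)}.$$

Let $\mathcal K$ be the symmetric transition matrix from $x$ to $y$. The law of $\sigma$ is invariant under conjugation, so the eigenvalues of $\mathcal K$ are

$$\frac{\chi(k\text{-cycle})+\chi((k-1)\text{-cycle})}{2\chi(\mathrm{id})},$$

as $\chi$ ranges over the irreducible characters of the symmetric group [5].

By the Murnaghan–Nakayama rule, both character values in the numerator lie in $\{0,\pm1\}$. They cancel for the sign character, and every other nontrivial character has degree at least 2. So all eigenvalues orthogonal to the constants are at most $1/2$.

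If $\mu$ is $\varepsilon$-far from the uniform distribution $U$, it follows that

$$2\,\mathbb E_{x\sim\mu,\;y}\,b(x,y)^2\ge\sum_{x,y}\mathcal K(x,y)\big(\sqrt{\mu(x)}-\sqrt{\mu(y)}\big)^2\ge1-\Big(\sum_x\sqrt{\mu(x)U(x)}\Big)^2\ge\varepsilon^2 .$$

By Hoeffding's inequality, $O(\eta^{-1}\log(1/\delta))$ samples distinguish $b=0$ from $b^2\ge\eta$ with error at most $\delta$. Run the loop of Algorithm 1 with $\theta=\varepsilon^2/2$, with the pair $(x,y)$ in place of the checkpoint, and with this test in place of $\mathsf{Check}$. The completeness, soundness and sample-count arguments of Section B apply with $\Delta=b^2$, and give $O(\varepsilon^{-2}\log^2(2/\varepsilon))$ samples. ∎
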